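\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\setlist{itemsep=2pt,topsep=4pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Limits of Selective Verification in School Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective verification seeks a stable assignment without checking every priority claim. We prove worst-case lower bounds on the checks required, in markets with two eligibility tiers and school-specific baseline priorities. Our main result is that no deterministic procedure can guarantee to save any fixed share of the checks, even when the number of false claims stays bounded as the market grows. For every $k\ge2$ and $\varepsilon>0$, there are a constant $f$ and arbitrarily large markets, with about $k$ claims per student, in which at most $f$ false claims force any such procedure to check a $1-\varepsilon$ share of all claims. In hindsight, about one check per student would have sufficed. We also show that, for $n$ students and any sufficiently large bound $f\le n$ on false claims, some markets require $\Omega(nf^{1/10})$ checks deterministically, and some require $\Omega(nf^{1/73})$ expected checks even if the procedure may randomize and err with probability one third. The bounds apply to finding any stable matching.
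\end{abstract}

\section{Introduction}

An authority that awards priority for residence, siblings, or income must decide which of these claims to check. \citet{BEKP} show that it need not check them all. Their selective-verification deferred acceptance (SVDA) inspects a claim only when it can change a school's current choice, and it reproduces fully verified deferred acceptance (DA). In their baseline simulation, with truthful claims, it saves 76.3 percent of the checks made by blanket verification. Their optimality result concerns a single school decision, and they leave open how many checks a whole market requires. How much could a better procedure save?

There is reason to expect large savings. If there are $n$ students and $f$ false claims, then $n+f$ well-chosen checks prove that a matching is stable. If no claim is false, $n$ checks suffice to find one. One might therefore hope for a procedure that makes about one check per student whenever false claims are rare, however many claims each student files.

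Our main result is that the worst case for deterministic procedures is as far from this as possible. Fix $k\ge2$ and $\varepsilon>0$. We construct arbitrarily large markets, with two tiers and school-specific baseline priorities, in which all but boundedly many students file $k$ claims. Any deterministic procedure that finds a stable matching can be forced to check a $1-\varepsilon$ share of all claims. The number of false claims needed depends only on $k$ and $\varepsilon$, so their share tends to zero as the market grows (Theorem~\ref{thm:blanket}). The procedure need not follow DA or return the student-optimal matching.

Our second result measures the burden in terms of $f$ and also covers randomization. For every sufficiently large $f$ and every $n\ge f$, there are markets of the same kind that require $\Omega(nf^{1/10})$ checks deterministically. Others require $\Omega(nf^{1/73})$ expected checks of a randomized procedure that succeeds with probability two thirds (Theorem~\ref{thm:poly}). Thus no procedure is always within a polylogarithmic factor of the $n+f$ checks that suffice in hindsight.

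The proofs use a circular dependence among three groups of students. Each group has two pools of claims, only one of which is relevant at the final admission cutoffs. Which one is relevant depends on the false claims in the other two groups, so no pool is safe to check first. We nest this arrangement inside itself, and we show that an adversary can distribute the wasted checks over nearly all pools.

Section~\ref{sec:model} gives the model. Section~\ref{sec:rule} studies the circular dependence as a Boolean rule, and Section~\ref{sec:market} implements the rule in a market. Section~\ref{sec:bounds} derives the lower bounds. Section~\ref{sec:discussion} discusses their scope.

\subsection{Related literature}

The setting is school choice under stability \citep{GS,AS}, with the verification technology of \citet{BEKP}. Quadratic lower bounds are known when the preferences themselves are hidden \citep{NH,GNOR}. In those models, even confirming that a given matching is stable is expensive. Here preferences are public, priorities are almost entirely as reported, and confirmation is cheap. Closer to our question, \citet{Bampis} compare adaptive procedures with the hindsight minimum when one side's preferences are learned through comparisons. They show that DA attains that minimum for finding a stable matching. Our results show that no constant-factor analogue holds for checks of claims.

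The bounds also separate stability from maximum cardinality. \citet{Blikstad} find a maximum matching in an $n$-vertex bipartite graph with $O(n\log^2n)$ queries, each asking whether a set contains an edge. Such a query can be answered by checking reported edges until one is confirmed. Hence $O(n\log^2n+f)$ checks suffice for that problem when $f$ reported edges are false.

Our Boolean rule comes from the subcube partition of \citet{Savicky}, with one variable split into three. \citet{KRS} proved the query bounds for its iterates that we use in Theorem~\ref{thm:poly}. Composing adversaries is a standard technique \citep[see][]{Montanaro}, as are cyclic preference lists, the description of stable matchings by cutoffs \citep{AL}, and hiding a bit in a slightly shifted count \citep[see][]{BB}. Our contributions are the implementation of the iterated rule in a market, where the same students carry many variables, and the adversary behind Theorem~\ref{thm:blanket}.

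\section{Model and Verification Environment}\label{sec:model}

We use the binary-tier model of \citet{BEKP}. There are $n$ students, each with a strict ranking of her acceptable schools. Each school has a capacity and a strict baseline order over students. A student may file a \emph{claim} at a school. A \emph{market} consists of these data, all of which are public.

\subsection{Validated priorities and verification procedures}

A \emph{validation profile} specifies which claims are valid and which are false. A school ranks the students with a valid claim there above all others, and it follows its baseline order within each of the two groups. A matching is \emph{stable} if it assigns students only to acceptable schools and no student prefers a school that has an empty seat or holds a student of lower priority.

A \emph{check} reveals whether one claim is valid. A \emph{procedure} chooses checks adaptively, never repeating one, and then outputs a matching. It may be tailored to the market and may use unlimited computation.

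\begin{definition}
A deterministic procedure is \emph{$f$-correct} if it outputs a stable matching on every profile with at most $f$ false claims. A randomized procedure is \emph{$f$-correct} if it does so with probability at least $2/3$ on every such profile.
\end{definition}

SVDA with a fixed audit order is deterministic and $f$-correct for every $f$. We will use the \emph{rural hospitals theorem}: for given strict preferences and priorities, the same students are matched in every stable matching \citep{Roth,GaleSotomayor}.

\subsection{Benchmarks}

Three elementary observations put the lower bounds in context.

\begin{proposition}\label{prop:bench}
Suppose that $N$ claims are filed and $f$ of them are false.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Some set of at most $n+f$ checks proves that a matching is stable.
\item A deterministic procedure finds a stable matching with at most $(f+1)n$ checks.
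\item A randomized procedure finds one without error with at most $(N+n+f)/2$ expected checks.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose a matching is stable when all unchecked claims are honored, and every claim at an assigned school has been checked. Then it is stable, because further failures only demote students at schools that do not hold them. For (a), take a stable matching and check the false claims and the claims at assigned schools. For (b), run DA honoring unchecked claims, check the claims at assigned schools, and repeat until no new failure appears.

For (c), toss a coin between student-proposing and school-proposing DA. In the first, check a claim when its claimant applies. In the second, check it just before it would earn her an offer. If both versions would check a valid claim, its school is at least as good for the claimant as her student-optimal assignment and no better than her school-optimal one. It is therefore her assigned school. The two versions thus have at most $n+f$ checks in common.
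\end{proof}

\section{Which Queries Can Be Forced?}\label{sec:rule}

This section concerns algorithms that evaluate a Boolean function by querying its input bits.

\subsection{A circular rule}

Take three pairs of bits $(l_j,h_j)$, $j=1,2,3$. In each pair, \emph{address} $0$ selects the low bit $l_j$ and address $1$ selects the high bit $h_j$. Table~\ref{tab:rule} gives addresses $A_j(b)$ for each pattern $b\in\{0,1\}^3$. The pattern \emph{fits} if, for each $j$, the bit of pair $j$ at address $A_j(b)$ equals $b_j$. Exactly one pattern fits:
\begin{equation}\label{eq:fit}
b=\begin{cases}
(l_1,1,1),&l_2=h_3=1,\\
(1,h_2,0),&h_1=1\text{ and }h_3=0,\\
(0,0,l_3),&h_1=l_2=0,\\
(h_1,l_2,h_3),&(h_1,l_2,h_3)\in\{(0,1,0),(1,0,1)\}.
\end{cases}
\end{equation}
Write $S(b)=b_1+b_2+b_3$. The rule $F$ maps the six bits to $S(b)\bmod2$, where $b$ is the fitting pattern.

\begin{example}
Three bits always prove the value of $F$, but each of the six is unused by some pattern. Suppose an algorithm learns $l_2=1$, then $h_3=0$, then $h_1=1$. The fitting pattern is $(1,h_2,0)$. The first query was wasted, and a fourth is needed.
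\end{example}

\begin{table}[ht]
\centering
\caption{Patterns, addresses, positions, and flows}\label{tab:rule}
\begin{tabular}{c@{\qquad}ccc@{\qquad}cccc@{\qquad}rrr}
\toprule
$b$&$A_1$&$A_2$&$A_3$&$y_0$&$y_1$&$y_2$&$y_3$&$\psi_1$&$\psi_2$&$\psi_3$\\
\midrule
000&1&0&0&5&4&2&1&$0$&$0$&$0$\\
001&1&0&0&4&3&1&2&$1$&$1$&$-1$\\
010&1&0&1&4&3&5&3&$1$&$-2$&$1$\\
100&1&1&1&4&7&6&3&$-1$&$1$&$1$\\
011&0&0&1&2&1&3&4&$2$&$-1$&$0$\\
101&1&0&1&3&5&3&4&$0$&$2$&$0$\\
110&1&1&1&3&6&7&4&$0$&$-1$&$2$\\
111&0&0&1&1&2&4&5&$1$&$0$&$1$\\
\bottomrule
\end{tabular}
\end{table}

The other columns will become admission cutoffs and flows of students in Section~\ref{sec:market}. Here $\psi_j(b)=S(b)-\lambda_jb_j$, with $(\lambda_1,\lambda_2,\lambda_3)=(2,3,2)$.

\begin{lemma}\label{lem:table}
The following hold for all patterns $b,b'$ and $j\in\{1,2,3\}$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $y_0(b)\le y_0(b')$ or $y_3(b)\ge y_3(b')$, then $S(b)\ge S(b')$.
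\item $A_j$ is a nondecreasing function of $y_{j-1}$ alone, and also of $y_j$ alone.
\item If $y_{j-1}(b)\ge y_{j-1}(b')$ and $y_j(b)\le y_j(b')$, then $\psi_j(b)\ge\psi_j(b')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is read from the table, whose rows are sorted by $S$. For (b), each of $y_{j-1}$ and $y_j$ reaches a threshold exactly when $A_j=1$. The thresholds are $3,6,3$ for $j=1,2,3$.

For (c), $\psi_1$ is a nonincreasing function of $y_1$, and $\psi_3$ is a nondecreasing function of $y_2$. For $j=2$, the patterns with $b_2=0$ have $\psi_2\ge0$ and
\[
(y_1,y_2)=(3,1),(4,2),(5,3),(7,6),
\]
while those with $b_2=1$ have $\psi_2\le0$ and
\[
(y_1,y_2)=(1,3),(2,4),(3,5),(6,7).
\]
Both coordinates increase strictly along each list, so distinct $b,b'$ satisfying the hypothesis lie in different lists. Since $y_1-y_2$ is at least as large at $b$, it lies in the first. Hence $\psi_2(b)\ge0\ge\psi_2(b')$.
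\end{proof}

\subsection{Iterating the rule}

Fix $d\ge0$. A \emph{unit} is a word $J\in\{1,2,3\}^i$ of \emph{depth} $i=|J|\le d$. The empty word is the \emph{root}, units of depth $d$ are \emph{leaves}, and the others are \emph{inner} units. A unit is \emph{below} $J$ if it has $J$ as a prefix. A \emph{cell} is a pair $(J,u)$ with an address $u\in\{0,1\}^{|J|}$. Addresses are ordered lexicographically, and $(J,1\cdots1)$ is the \emph{top cell} of $J$.

An \emph{input} $z$ gives a bit $z(J,u)$ to each of the $6^d$ cells of the leaves. For an inner unit, define $z(J,u)$ by applying $F$ to its six child cells,
\[
l_j=z(Jj,u0),\qquad h_j=z(Jj,u1),\qquad j=1,2,3.
\]
Let $F_d(z)$ be the value of the root's only cell.

\begin{lemma}\label{lem:krs}
Evaluating $F_d$ requires at least $4^d$ queries deterministically, and $\Omega(3.2^d)$ queries for a randomized algorithm with error at most $1/3$.
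\end{lemma}

\begin{proof}
Let $G(\xi_0,\xi_1,\xi_2,\xi_3)$ be the common value of $\xi_1,\xi_2,\xi_3$ if they agree, and $\xi_0$ otherwise. \citet[Theorem~1]{KRS} prove both bounds for the $d$-fold composition $G_d$ on $4^d$ variables. By \eqref{eq:fit}, the substitution
\[
(h_1,l_2,h_3)=(1-\xi_1,\xi_2,1-\xi_3),\qquad(l_1,h_2,l_3)=(\xi_0,1-\xi_0,\xi_0)
\]
turns $F$ into $G$. Negating all arguments of $G_d$ negates its value. By induction, $G_d$ is therefore obtained from $F_d$ by replacing each input bit with a variable or its negation.
\end{proof}

\subsection{Forcing queries in nearly every block}

Lemma~\ref{lem:krs} forces only $4^d$ of the $6^d$ queries. To force nearly all checks, we will group the cells of each leaf into intervals and require a query in nearly every interval.

\begin{definition}
A \emph{delaying strategy} for a Boolean function answers queries until it declares one \emph{decisive}. All answers given before that query must be jointly consistent with both values of the function. Its \emph{trace} is the set of bits queried, including the decisive one.
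\end{definition}

A correct algorithm cannot stop before the decisive query. We call a cell \emph{resolved} once its strategy has reached that query. For a cell of a leaf, the first query is decisive.

Delaying strategies compose. Take one for each of the six children of a cell, and an \emph{outer} strategy for $F$, which may depend on the whole history. Pass each query to the appropriate child. When a child is resolved, treat this as a query to its variable in $F$. If that query is decisive for the outer strategy, declare it decisive for the parent. Otherwise, the outer strategy supplies a value. Fix the child's unanswered bits so that it takes this value, and answer accordingly from then on. The children depend on disjoint bits, and each unresolved child can still take either value, so the result is a delaying strategy.

The \emph{holding strategy} for $F$ answers $l_1=l_2=h_1=h_2=1$ and $l_3=h_3=0$, and it declares the last of $h_1,h_2,h_3$ to be queried decisive. It is a delaying strategy because, when $l_1=l_2=1$, we have $F=0$ exactly if $(h_1,h_2,h_3)=(1,1,0)$. Using it at every depth gives a strategy for any cell $(J,u)$ whose trace contains $(J',u1\cdots1)$ for every leaf $J'$ below $J$.

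Holding does not force any query to a low child. The next lemma sometimes gives up $h_2$ in order to force such queries. We make this cheap by giving the middle branch little weight. Fix $\eta\in(0,1)$, and set
\[
w_2=\delta=\eta^2/3,\qquad w_1=w_3=w=(1-\delta)/2.
\]
A \emph{random} unit below $J$ is obtained by appending independent letters with these probabilities.

\begin{lemma}\label{lem:stage}
Let $J$ have depth $i$, and let $0\le t\le d-i$. Fix a delaying strategy for the top cell of each unit $J'$ of depth $i+t$ below $J$. Call $J'$ \emph{lost} if its top cell is unresolved. Call it \emph{covered} if, for every leaf below $J'$, some cell of that leaf has been queried whose address has its first zero at an index in $\{i+1,\ldots,i+t\}$.

These strategies extend to a delaying strategy for the top cell of $J$ with the following property. At its decisive query, the probabilities $p$ that a random $J'$ is lost and $q$ that it is not covered satisfy
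\[
p\le\eta(1-q),\qquad q\le\eta+(1-\delta)^t.
\]
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=0$, we have $p=0$ and $q=1$.

For $t\ge1$, give the three high children the strategies supplied by induction. Once $h_j$ is resolved, let $p_j,q_j$ be its two probabilities at that moment. Give each low child the strategy that holds at every depth. Resolving $l_j$ then covers every $J'$ below $Jj$.

The outer strategy is the holding strategy, with one exception. Consider the moment when the second of $h_1,h_3$ is queried. Let $h_j$ be the one queried first and $h_{j'}$ the other. If no low variable has been queried and $q_j>\eta$, answer with the opposite of the holding value and continue. By \eqref{eq:fit}, $F$ becomes $l_1\wedge l_2$ if $j=1$, and $l_2\vee l_3$ if $j=3$. Answer the first of these two variables so that $F$ stays undetermined, and declare the second decisive. Other variables may be answered arbitrarily.

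Suppose the exception occurs. At the decisive query, $h_1,h_3,l_2,l_j$ are all resolved. Hence $q\le wq_{j'}\le\eta+(1-\delta)^t$, because $w\le1-\delta$. Using $\delta\le w\eta^2$ and $q_j>\eta$, we also have
\[
p\le\delta+wp_j+wp_{j'}
\le w\eta^2+w\eta(1-\eta)+w\eta(1-q_{j'})
=\eta(2w-wq_{j'})\le\eta(1-q).
\]

Otherwise, all three high children are resolved. Then $q\le\sum_rw_rq_r$, and
\[
p\le\sum_rw_rp_r\le\eta\Bigl(1-\sum_rw_rq_r\Bigr)\le\eta(1-q).
\]
Since the exception did not occur, either a low child is resolved or $q_j\le\eta$. In one branch, of weight at least $\delta$, the conditional probability of not being covered is therefore at most $\eta$. In the others it is at most $\eta+(1-\delta)^{t-1}$. Thus $q\le\eta+(1-\delta)^t$.
\end{proof}

A \emph{block partition} divides $\{0,1\}^d$ into lexicographic intervals $C_1<\cdots<C_k$, called \emph{blocks}. A trace \emph{meets} $(J,C)$ if it contains a cell $(J,u)$ with $u\in C$.

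\begin{proposition}\label{prop:blocks}
For every $k\ge2$ and $\varepsilon\in(0,1)$, there are a depth $d$, a partition into $k$ blocks, positive leaf weights $w_J$ summing to one, and a delaying strategy for $F_d$ whose trace always satisfies
\[
\sum_Jw_J\,\bigl|\{C:\text{the trace meets }(J,C)\}\bigr|\ge(1-\varepsilon)k.
\]
\end{proposition}

\begin{proof}
Let $\eta=\varepsilon/k$, choose $m$ with $(1-\delta)^m\le\eta$, and set $d=(k-1)m$. For $t<k$, let $C_t$ contain the addresses whose first zero is at an index in $\{(t-1)m+1,\ldots,tm\}$. Let $C_k=\{1\cdots1\}$. These sets are increasing intervals. Let $w_J$ be the probability that a random leaf is $J$. Build the strategy from the leaves upward by applying Lemma~\ref{lem:stage} to $m$ depths at a time.

Fix a run up to the root's decisive query, and draw a random leaf $J$. Let $E_t$ be the event that the top cell of its ancestor at depth $tm$ is resolved. The event $E_0$ is certain. For $1\le t<k$, the lemma shows that, given $E_{t-1}$, the event $E_t$ fails with probability at most $\eta$ and the trace misses $(J,C_t)$ with probability at most $2\eta$. Hence it misses $(J,C_t)$ with probability at most $(t+1)\eta\le\varepsilon$. It misses $(J,C_k)$ only if $E_{k-1}$ fails, which has probability at most $(k-1)\eta$. Summing over the blocks gives the result.
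\end{proof}

\section{Implementing the Rule in a School Choice Market}\label{sec:market}

Fix $d$, a partition into $k$ blocks, and an integer $\kappa_J\ge0$ for each leaf. Set
\[
B=2^{\max_C|C|}-1,\qquad H=\max\{7,B+1\},\qquad R=2^dH+1.
\]
For a unit $J$, let $g_J$ be the product of $\lambda_j$ over its letters. Thus $g_J\le3^{|J|}$ and $\sum_{|J|=i}g_J=7^i$. For an input $z$, a leaf $J$, and a block $C$, let $\zeta(J,C)\in\{0,\ldots,B\}$ be the integer whose binary digits are the bits $z(J,u)$, $u\in C$.

Each leaf $J$ will have $L_J$ students, its \emph{claimants}, who each file one claim per block. Their $L_J$ claims for block $C$ form the \emph{pool} $(J,C)$. A validation profile \emph{encodes} $z$ if every pool $(J,C)$ contains exactly
\[
\kappa_J+2g_J\zeta(J,C)
\]
false claims and all claims outside the pools are valid. It does not matter which claims in a pool are false.

\begin{proposition}\label{prop:market}
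Let each $L_J$ be a multiple of $R$ with $L_J\ge\kappa_J+2g_JB$. There is a market with these claimants and $n_0$ auxiliary students, including a student $o$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item Each claimant lists $2k$ schools and files $k$ claims.
\item The set of schools and the auxiliary students' lists and claims do not depend on the numbers $L_J$. Moreover, $n_0=O\bigl(B^2(14^d+2^d\sum_J\kappa_J)\bigr)$.
\item On every profile that encodes $z$, and in every stable matching, $o$ is unmatched if and only if $F_d(z)=1$.
\end{enumerate}
\end{proposition}

The rest of this section proves the proposition. We describe the intended cutoffs and flows, build students who produce those flows, and exhibit a stable matching.

\subsection{Positions and flows}

We construct a directed network. Every unit has a \emph{source} node and a \emph{sink} node. Those of the root are two special nodes. An inner unit $J$ \emph{owns} four new nodes $v_0,\ldots,v_3$, and its child $Jj$ has source $v_{j-1}$ and sink $v_j$. A leaf owns two new nodes $v_0,v_1$.

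An input $z$ determines an \emph{active address} $u_J$ for every unit. The root's is the empty word. If $J$ is inner and $b$ is the pattern that fits the children of $(J,u_J)$, then $u_{Jj}$ is $u_J$ followed by $A_j(b)$. Write $e_J=z(J,u_J)$, so that $e_{Jj}=b_j$ and $e_J=S(b)\bmod2$. For a leaf, write $\zeta=\zeta(J,C)$, where $C$ is the block containing $u_J$.

Each node $v$ owned by $J$ has a \emph{position} $x_v(z)=(u_J,y)$, with $y\in\{1,\ldots,H\}$. For node $v_j$ of an inner unit, $y=y_j(b)$. For the nodes $v_0$ and $v_1$ of a leaf, $y$ is $B+1-\zeta$ and $\zeta+1$, respectively. We number all pairs $(u,y)$ lexicographically from $1$ to $m_v=2^{|J|}H$ and identify positions with these numbers. Each special node has $m_v=1$ and position $1$.

Every unit has the links in Table~\ref{tab:links}, where $v_{\mathrm{last}}$ is $v_3$ for an inner unit and $v_1$ for a leaf. Flows may be negative. The link $v_0\to v_1$ of a leaf is its \emph{claim link}, and all other links are \emph{ordinary}.

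\begin{table}[ht]
\centering
\caption{Flows on the links of unit $J$, divided by $g_J$}\label{tab:links}
\begin{tabular}{lcc}
\toprule
Link&Inner unit&Leaf\\
\midrule
source $\to v_0$&$\lceil S(b)/2\rceil$&$\zeta$\\
sink $\to v_0$&$\lfloor S(b)/2\rfloor$&$\zeta$\\
$v_{j-1}\to v_j$&$\psi_j(b)$&$2\zeta$\\
$v_{\mathrm{last}}\to$ source&$\lfloor S(b)/2\rfloor$&$\zeta-e_J$\\
$v_{\mathrm{last}}\to$ sink&$\lceil S(b)/2\rceil$&$\zeta+e_J$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:flow}
The network has the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The net inflow is $F_d(z)$ at the root's sink and zero at every owned node.
\item Let $\varphi$ be the flow on an ordinary link $v\to v'$. If two inputs satisfy $x_v(z)\ge x_v(z')$ and $x_{v'}(z)\le x_{v'}(z')$, then $\varphi(z)\ge\varphi(z')$.
\end{enumerate}
\end{lemma}

\begin{proof}
The links of $J$ take a net amount $g_Je_J$ from its source and deliver the same amount to its sink. Each node of a leaf receives and sends $2g_J\zeta$. In an inner unit, the link $v_{j-1}\to v_j$ and the child $Jj$ together carry $g_J(\psi_j(b)+\lambda_jb_j)=g_JS(b)$. This amount also enters $v_0$ from the source and sink, and leaves $v_3$ for them. No other links touch these nodes, which proves (a).

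For (b), let the link belong to $J$. The address $u_J$ is a nondecreasing function of the position of any node that $J$ owns. By Lemma~\ref{lem:table}(b), the same is true for its source and its sink. The two inequalities therefore force $u_J(z)=u_J(z')$. For an inner unit, Lemma~\ref{lem:table}(a) and (c) now give the conclusion. For a leaf, the inequalities imply that $\zeta$ is at least as large at $z$ as at $z'$. With $u_J$ fixed, $e_J$ is a fixed binary digit of $\zeta$, so $\zeta$, $\zeta-e_J$, and $\zeta+e_J$ are all nondecreasing in $\zeta$.
\end{proof}

\subsection{Schools and students}

Each owned node $v$ becomes a \emph{ring} of $m_v+1$ schools $(v,\rho)$, with $\rho$ taken modulo $m_v+1$. The rings of a leaf thus have $R$ schools. Each special node becomes a single school, for which we ignore the index $\rho$.

An \emph{application} is an entry on a student's list, and each application has a \emph{level}. A school's baseline order ranks its applicants by decreasing level and is otherwise arbitrary. Every applicant to a school in the ring $v_0$ of a leaf files a claim there. No other claims are filed. The student $o$ lists only the root's sink, at level $0$. The other students are of three kinds.

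\paragraph{Movers.}
Consider an ordinary link $v\to v'$ with flow $\varphi$. It has one mover for each integer $\sigma$ with $\min_z\varphi(z)<\sigma\le\max_z\varphi(z)$. She lists $(v,t)$ at level $t$ for $t=1,\ldots,m_v$, in that order. She likewise lists $(v',t')$ at level $t'$ for $t'=1,\ldots,m_{v'}$. The two sequences are merged so that $(v',t')$ precedes $(v,t)$ exactly when
\[
t'\le\omega(t):=\max\{x_{v'}(z'):\varphi(z')\ge\sigma,\ x_v(z')\le t\},
\]
where the maximum of the empty set is $0$. Such a merge exists because $\omega$ is nondecreasing. For every input $z$,
\begin{equation}\label{eq:mover}
(v',x_{v'}(z))\text{ precedes }(v,x_v(z))\quad\Longleftrightarrow\quad\varphi(z)\ge\sigma.
\end{equation}
The implication from right to left follows by taking $z'=z$. The converse follows by applying Lemma~\ref{lem:flow}(b) to an input $z'$ attaining $\omega(x_v(z))$.

\paragraph{Claimants.}
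Consider a leaf $J$, and let $\tau_C$ be the largest number of a pair $(u,y)$ with $u\in C$. Claimant $i\in\{1,\ldots,L_J\}$ goes through the blocks in increasing order. For block $C$, she lists $(v_0,i+\tau_C)$ and then $(v_1,i+\tau_C)$, both at level $\tau_C$. Her claim at the first of these belongs to the pool $(J,C)$.

\paragraph{Residents.}
These students balance enrollment within a ring. Let $Q_v$ be one plus the number of movers who apply to ring $v$, increased by $\kappa_J+2g_JB$ if $v$ is owned by a leaf $J$. For each $\rho$, there are $Q_v$ residents whose $t$th choice is $(v,\rho+t)$, at level $t-\frac12$, for $t=1,\ldots,m_v+1$.

\medskip
No list repeats a school. It remains to set the capacities. Given a profile that encodes $z$, \emph{place} each mover and claimant at her first application that carries no false claim and has level at least the position of its node. Let $N_{v,\rho}$ be the number placed at $(v,\rho)$. Let $N^\circ_{v,\rho}$ be the same number for one fixed profile encoding an input with $F_d=1$.

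A ring school has capacity $N^\circ_{v,\rho}+Q_v$. The capacity of the root's sink is the number placed there under the fixed profile. The root's source has room for all its applicants.

\subsection{Stability}

\begin{proof}[Proof of Proposition~\ref{prop:market}]
Part (a) and the first statement of (b) hold by construction. A link of $J$ has $O(Bg_J)$ movers. A node owned by $J$ touches only links of $J$ and of at most two children. Its ring therefore has $O(2^{|J|}B(Bg_J+\kappa_J))$ residents, where $\kappa_J=0$ for inner units. Summing over units gives the bound on $n_0$.

For (c), fix a profile that encodes $z$, and place the movers and claimants as above. By \eqref{eq:mover}, exactly $\varphi(z)-\min\varphi$ movers of an ordinary link are at its head, and the rest are at its tail.

Both nodes of a leaf $J$ have positions with address $u_J$. Since blocks are intervals, a claimant first reaches these positions at the block $C$ containing $u_J$. She is placed in ring $v_0$ if her claim in the pool $(J,C)$ is valid, and in ring $v_1$ otherwise. The number placed in ring $v_1$ is thus $\kappa_J$ plus the flow on the claim link.

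Consequently, the number of students placed at any node is a constant plus its net inflow. By Lemma~\ref{lem:flow}(a), the root's sink is exactly full if $F_d(z)=1$ and has one free seat otherwise. Give that seat to $o$. The same lemma gives, for each ring,
\[
\sum_\rho(N_{v,\rho}-N^\circ_{v,\rho})=0.
\]
We also have $\sum_\rho|N_{v,\rho}-N^\circ_{v,\rho}|\le2Q_v$. Indeed, without movers and false claims, each school in a leaf's ring $v_0$ would receive $L_J/R$ students whichever block is active, and every other ring would be empty. Under any encoding profile, movers and false claims change the counts in ring $v$ by at most $Q_v$ in total.

It follows that the sum of $N_{v,\rho}-N^\circ_{v,\rho}$ over any set of indices has absolute value at most $Q_v$. Taking partial sums and subtracting their minimum gives integers $a_\rho\in[0,Q_v]$ such that, all around the ring,
\[
a_\rho-a_{\rho-1}=N_{v,\rho}-N^\circ_{v,\rho}.
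\]
Write $x=x_v(z)$, and put each resident of the ring at her $x$th choice. Every school receives $Q_v$ residents, at level $x-\frac12$. Move the $a_\rho$ of them with lowest baseline priority from $(v,\rho)$ to their next choice $(v,\rho+1)$. School $(v,\rho)$ now holds $N_{v,\rho}+Q_v-a_\rho+a_{\rho-1}$ students, which is its capacity.

This matching is stable. Everyone held by a ring school has level at least $x-\frac12$ and, if the school receives claims, a valid claim. A student who prefers that school to her assignment has a false claim there, or has level at most $x-1$, or is one of the residents moved away from it. In each case she ranks below everyone it holds. Nobody prefers the root's source to her assignment. Only $o$ can prefer the root's sink, and only when it is full of students with higher priority.

In this stable matching, $o$ is unmatched exactly when $F_d(z)=1$. By the rural hospitals theorem, the same holds in every stable matching.
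\end{proof}

\section{Lower Bounds on Verification}\label{sec:bounds}

To \emph{read} a pool $(J,C)$ is to query all bits $z(J,u)$ with $u\in C$. The next lemma shows that a deterministic procedure learns these bits only by checking nearly the whole pool.

\begin{lemma}\label{lem:transfer}
Consider the market of Proposition~\ref{prop:market} with every $\kappa_J=0$. Fix a deterministic procedure that outputs a stable matching on every encoding profile. There is a deterministic algorithm that evaluates $F_d$ by reading pools and has the following property. For every $z$, on some profile encoding $z$, the procedure checks at least $L_J-2g_JB$ claims in each pool $(J,C)$ that the algorithm reads.
\end{lemma}

\begin{proof}
Simulate the procedure. Answer ``valid'' outside the pools and to the first $L_J-2g_JB$ checks in each pool. At the next check in a pool, read it and designate $2g_J\zeta(J,C)$ of its unanswered claims as false. When the procedure stops, every unread pool still has at least $2g_JB$ unchecked claims. The answers thus agree with some profile encoding $z$, and the assignment of $o$ reveals $F_d(z)$.
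\end{proof}

\subsection{Nearly every claim must be checked}

\begin{theorem}\label{thm:blanket}
For every integer $k\ge2$ and every $\varepsilon\in(0,1)$, there is a number $f=f(k,\varepsilon)$ with the following property. For all sufficiently large $n$, there is a binary-tier market with $n$ students in which:
\begin{enumerate}[label=\textup{(\alph*)}]
\item All but at most $f$ students list exactly $2k$ schools and file exactly $k$ claims.
\item Every deterministic $f$-correct procedure checks at least a $1-\varepsilon$ share of all filed claims on some profile with at most $f$ false claims.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:blocks} with $\varepsilon/2$, and use its depth and blocks in Proposition~\ref{prop:market} with $\kappa_J=0$. Let $L_J$ be the largest multiple of $R$ not exceeding $w_J(n-n_0)$. For large $n$, this is at least $2g_JB$. Bring the total to $n$ by adding fewer than $3^dR$ students who list no school. An encoding profile has at most $2kB\cdot7^d$ false claims. Set
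\[
f=\max\{2kB\cdot7^d,\ n_0+3^dR\},
\]
which does not depend on $n$. Part (a) follows, and the market has $kn+O(1)$ claims. Here and below, the implied constants depend only on $k$ and $\varepsilon$.

Given a deterministic $f$-correct procedure, run the algorithm of Lemma~\ref{lem:transfer} against the strategy of Proposition~\ref{prop:blocks}. The algorithm must reach the decisive query. Let $z$ be an input consistent with the preceding answers. On $z$, the algorithm reads every pool that the trace meets. On some profile encoding $z$, the procedure therefore makes at least $w_Jn-O(1)$ checks in each such pool $(J,C)$. The total is at least $(1-\varepsilon/2)kn-O(1)$, which proves (b) for large $n$.
\end{proof}

On the same profiles, $n+f$ checks suffice in hindsight. For large $k$, almost all the checks are thus spent on finding out which claims matter. The restriction to deterministic procedures is necessary: by Proposition~\ref{prop:bench}(c), a coin toss reduces the expected share to at most $\frac12+\frac1{2k}+o(1)$.

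\subsection{Polynomial growth in the number of false claims}

Randomization nevertheless leaves a polynomial gap from the hindsight benchmark.

\begin{theorem}\label{thm:poly}
There are constants $c>0$ and $f_0$ such that the following hold whenever $f_0\le f\le n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item In some binary-tier market with $n$ students, every deterministic $f$-correct procedure makes at least $cnf^{1/10}$ checks on some profile with at most $f$ false claims.
\item In some binary-tier market with $n$ students, every randomized $f$-correct procedure makes at least $cnf^{1/73}$ expected checks on some profile with at most $f$ false claims.
\end{enumerate}
\end{theorem}

\begin{proof}
Use singleton blocks, so that $B=1$ and $R=7\cdot2^d+1$. For (a), set $\kappa_J=0$ and $\Lambda=14$. For (b), set $M=\lceil3.2^d\rceil$, $\kappa_J=Mg_J^2$, and $\Lambda=108.8=2\cdot17\cdot3.2$. Since the numbers $g_J^2$ sum to $17^d$ over the leaves, both $n_0$ and the number of false claims in an encoding profile are $O(\Lambda^d)$ in either case.

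Let $f_0$ be a sufficiently large constant, and take the largest $d$ with $f_0\Lambda^d\le f$. Then $n_0\le n/2$, and encoding profiles have at most $f$ false claims. Let every $L_J$ equal $L$, the largest multiple of $R$ not exceeding $n/(2\cdot3^d)$. Add students who list no school to reach $n$. Since $n\ge f_0\Lambda^d$ and $g_J\le3^d$,
\begin{equation}\label{eq:L}
L\ge\frac{n}{4\cdot3^d}\ge4(\kappa_J+2g_J)\qquad\text{for every leaf }J.
\end{equation}

For (a), Lemmas~\ref{lem:krs} and~\ref{lem:transfer} force at least $4^dL/2\ge(n/8)(4/3)^d$ checks. The bound follows from $4/3>14^{1/10}$ and the choice of $d$.

For (b), let $\gamma>0$ be a small constant and $T=\gamma ML$. Suppose that an $f$-correct procedure makes at most $T/100$ expected checks on every encoding profile. Stop it if it attempts more than $T$ checks. By Markov's inequality, this adds at most $1/100$ to its error. We use the stopped procedure to evaluate $F_d$ with few queries.

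Fix $z$, and choose the $K=\kappa_J+2g_Jz(J,u)$ false claims in each pool uniformly and independently across pools. After $t$ checks and $r$ failures in a pool, the next check there fails with probability $\beta=(K-r)/(L-t)$. Call the pool \emph{fresh} while $t<L/2$ and $r<\kappa_J/2$. In a fresh pool, our algorithm answers ``false'' with probability $\alpha=(\kappa_J-r)/(L-t)$, which requires no query. When the pool ceases to be fresh, the algorithm reads its bit and uses $\beta$ thereafter. At that moment $r\le K\le L-t$ by \eqref{eq:L}, so this is well defined. Checks outside the pools are answered ``valid.''

In a fresh pool, $|\alpha-\beta|\le2g_J/(L-t)$ and $\kappa_J/(2(L-t))\le\beta\le1/2$. The Kullback--Leibler divergence of the simulated answer from the real one is therefore at most
\[
\frac{(\alpha-\beta)^2}{\beta(1-\beta)}\le\frac{16g_J^2}{\kappa_J(L-t)}\le\frac{32}{ML}.
\]
By the chain rule, the divergence between the two transcripts is at most $32\gamma$. By Pinsker's inequality, their total variation distance is at most $4\sqrt\gamma$. The assignment of $o$ in the simulation thus gives $F_d(z)$ with error at most $1/3+1/100+4\sqrt\gamma$.

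Next we count queries. At most $2T/L$ pools receive $L/2$ checks. To count the other pools that are read, give weight $2/\kappa_J$ to each failure in a fresh pool. Each such pool accumulates weight at least one, while each check contributes at most $4/L$ in expectation because $\alpha\le2\kappa_J/L$. The expected number of queries is hence at most $6T/L=6\gamma M$. Limiting the algorithm to $600\gamma M$ queries adds at most $1/100$ to its error.

For $\gamma\le10^{-4}$, the total error is below $0.4$. The majority of a fixed number of runs then evaluates $F_d$ with error at most $1/3$ and $O(\gamma\,3.2^d)$ queries. For a sufficiently small constant $\gamma$, this contradicts Lemma~\ref{lem:krs}. Some encoding profile therefore requires more than $T/100=\Omega(n(16/15)^d)$ expected checks. Finally, $16/15>108.8^{1/73}$.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

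\subsection{Scope of the analysis}

The bounds are worst-case statements. They are compatible with the savings that \citet{BEKP} find in random markets, and they do not concern profiles without false claims. The number $f(k,\varepsilon)$ in Theorem~\ref{thm:blanket} is very large, and its markets have a fixed number of schools with growing capacities. We do not know the best exponents in Theorem~\ref{thm:poly}. We also count each student--school claim separately, so the results do not cover a document that settles several claims at once.

Dominant-strategy incentives do not exclude the hard profiles. In the binary-tier model, a false claim leaves a student with the priority she would have had without it. As \citet[Section~5]{BEKP} observe, a report that only adds such claims is still weakly dominant when the outcome is that of fully verified DA.

School-specific baseline orders can be replaced by additional tiers. Let every application of level $t$ claim tier $2t+1$, with a false claim falling to tier $0$. The proof of Proposition~\ref{prop:market} then works for any baseline orders, including any draw of a common lottery. The lower bounds on the number of checks are unchanged. Each claimant now files $2k$ claims, however, so the share in Theorem~\ref{thm:blanket} is halved.

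\subsection{Conclusion}

A stable matching can always be justified by checking one claim per student together with the false claims. Finding those checks can cost much more, because false claims move the cutoffs that determine which other claims are relevant. In the worst case, a bounded number of them forces any deterministic procedure close to blanket verification, and randomized procedures remain polynomially far from the hindsight benchmark. A guarantee close to that benchmark therefore requires further assumptions on the market, on the distribution of false claims, or on what a check reveals.

\end{document}
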